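# A SHORT CONVERGENCE PROOF FOR NEWTON'S METHOD WITH A TRUST REGION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A short proof is given of Sorensen's convergence theorem for the trust-region Newton method, with exact subproblem solutions, uniformly bounded scalings and inverse scalings, and a fixed expansion factor greater than one. The objective is assumed bounded below, with a Hessian that is continuous and bounded on the initial level set. Then the gradients tend to zero and every limit point satisfies the second order necessary conditions. If some limit point has a positive definite Hessian, the whole sequence converges to it, and the rate is quadratic when the Hessian satisfies a Lipschitz condition at that point. Both global conclusions come from a single summation of a geometric series. Neither Lagrange multipliers nor a preliminary result on lower limits is needed.

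## 1. Introduction

Newton's method for minimizing a function $f$ can be made globally convergent by restricting each step to a region in which the quadratic model is trusted. Sorensen [10] analyzed this method for $f$ bounded below, with a Hessian that is continuous and bounded on the initial level set. He showed that the gradients tend to zero and that, if the Hessian is also uniformly continuous, the limit of a convergent sequence of iterates satisfies the second order necessary conditions. He showed further that a limit point with positive definite Hessian attracts the whole sequence, quadratically under a Lipschitz condition. Our purpose is to prove all of this, for the same algorithm and with no added hypotheses, by a simpler argument.

The customary proof has three global stages. Following Powell [6], one shows that the gradients cannot stay away from zero. Following Thomas [11], one then compares two interlaced subsequences to pass from the lower limit to the limit. A third argument treats negative curvature. This is the plan of [10], and the recent analysis of Rieussec and Bastin [7,8] has the same stages.

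Several shortcuts are known. Fletcher [3, Section 5.1] treats gradient and curvature together, but he assumes bounded iterates and obtains only one limit point with the desired properties. Shultz, Schnabel, and Byrd [9] prove directly that the gradients tend to zero, by asking whether the iterates leave a fixed ball, and they treat curvature separately. Curtis, Lubberts, and Robinson [2] avoid lower limits by changing the rule for the radius. Manns [4] avoids them in a first order theory for a method that doubles the radius.

The proof given here has one global stage. Near a point where an optimality condition fails, every trial with a small radius is very successful, so a small radius grows geometrically. A geometric sum is comparable to its last term. Hence the radius reaches a fixed size before the iterates can leave the neighborhood, and a single step then lowers $f$ by a fixed amount. This cannot happen arbitrarily late in the iteration.

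The ingredients have precedents. The closest is in Conn, Gould, and Toint [1, Section 6.6], where growth of the radius is used, after the first order theory has been developed, to show that every limit point is second order critical. That strengthening of Sorensen's statement, which we also obtain, is therefore not new. The device of bounding the remaining decrease in $f$ from one nonstationary iterate comes from [9], and our local analysis is a condensed form of the standard one [5,10]. What we add is the observation that growth of the radius can replace all three global stages at once, with no compactness assumption.

Section 2 contains the estimates for the model, Section 3 states the iteration, and Section 4 proves convergence. The cited results are not used in the proofs.

## 2. Estimates for the Quadratic Model

Throughout, $f:\mathbb R^n\to\mathbb R$ is twice differentiable, $G=\nabla^2 f$, and $\|\cdot\|$ is the 2-norm. Failure of the first and second order necessary conditions is measured by

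$$\chi_1(x)=\|\nabla f(x)\|,\qquad \chi_2(x)=\max\{0,-\lambda_{\min}(G(x))\}.$$

Fix a point $x$ and a nonsingular matrix $J$ with $\|J\|,\|J^{-1}\|\le\sigma$; necessarily $\sigma\ge1$. Put $g=\nabla f(x)$ and

$$q(s)=-g^Ts-\tfrac12 s^TG(x)s,\qquad \operatorname{pred}(\Delta)=\max\{q(s):\|J^{-1}s\|\le\Delta\}.\tag{2.1}$$

Any maximizer $s$ is called a *trial step of radius* $\Delta$, and its actual reduction is $\operatorname{ared}=f(x)-f(x+s)$. The substitution $s=Jw$ turns (2.1) into the subproblem of [10]. The function $\operatorname{pred}$ is nondecreasing. Every vector of length $\Delta/\sigma$ is feasible, and every feasible vector has length at most $\sigma\Delta$.

**Lemma (2.2):** Let $s$ be a trial step of radius $\Delta$, and let $\beta,\varepsilon,\mu>0$.

(i) If $\|G(x)\|\le\beta$, $\Delta\le\varepsilon/\beta$, and $\chi_p(x)\ge\varepsilon$ for $p=1$ or $p=2$, then
$$\operatorname{pred}(\Delta)\ge\tfrac12\varepsilon(\Delta/\sigma)^p .$$

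(ii) If $\lambda_{\min}(G(x))\ge\mu$, then $\|s\|\le\|g\|/\mu$ and $\operatorname{pred}(\Delta)\ge\frac12\mu\|s\|^2$.

**Proof:** (i) Put $t=\Delta/\sigma\le\varepsilon/\beta$. If $p=1$, then $q(-tg/\|g\|)\ge\varepsilon t-\frac12\beta t^2\ge\frac12\varepsilon t$. If $p=2$, take a unit eigenvector $v$ for $\lambda_{\min}(G(x))$ with $g^Tv\le0$. Then $q(tv)\ge\frac12\varepsilon t^2$.

(ii) On $[0,1]$ the function $\theta\mapsto q(\theta s)$ is largest at $\theta=1$, so its derivative there is nonnegative. Thus $-g^Ts\ge s^TG(x)s\ge\mu\|s\|^2$, which gives both inequalities. □

We also need Taylor's formula. If $G$ is continuous on the segment from $x$ to $x+s$, a trial step $s$ satisfies

$$|\operatorname{ared}-\operatorname{pred}(\Delta)|\le\tfrac12\|s\|^2\max_{0\le\theta\le1}\|G(x+\theta s)-G(x)\|.\tag{2.3}$$

## 3. The Trust-Region Iteration

The following is Algorithm (3.3) of [10], written in the original variables. We reserve $\Delta_k$ for the radius of the *first* trial at $x_k$. We write $f_k=f(x_k)$ and $G_k=G(x_k)$, and $\operatorname{pred}_k$ for the function (2.1) with $x=x_k$, $J=J_k$.

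**Algorithm (3.1):** Let $0<\eta_1<\eta_2<1$, $0<\gamma_1<1<\gamma_2$, $x_0\in\mathbb R^n$, and $\Delta_0>0$ be given. For $k=0,1,2,\dots$

1) If $\chi_1(x_k)=\chi_2(x_k)=0$, stop. Otherwise choose a nonsingular $J_k$ and set $\Delta:=\Delta_k$.

2) Compute a trial step $s$ of radius $\Delta$ at $x_k$.

3) If $\operatorname{ared}<\eta_1\operatorname{pred}_k(\Delta)$, reject the trial, set $\Delta:=\gamma_1\Delta$, and go to 2.

4) Set $x_{k+1}:=x_k+s$. If $\operatorname{ared}>\eta_2\operatorname{pred}_k(\Delta)$, call the trial *very successful* and set $\Delta_{k+1}:=\gamma_2\Delta$. Otherwise set $\Delta_{k+1}:=\Delta$.

The inner loop is finite. Indeed, if the algorithm does not stop at $x_k$, then Lemma (2.2)(i) bounds $\operatorname{pred}_k(\Delta)$ below by a positive multiple of $\Delta^2$ for small $\Delta$, while $\operatorname{ared}-\operatorname{pred}_k(\Delta)=o(\Delta^2)$ because $f$ is twice differentiable at $x_k$. In particular $f_{k+1}<f_k$.

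If the algorithm stops, it has found a point satisfying the second order necessary conditions. From now on we suppose that it does not stop.

## 4. Convergence of the Iteration

Let $\mathcal L(z)=\{x:f(x)\le f(z)\}$. The standing hypotheses of this section are those of [10, Theorem 4.1]:

**(4.1)** The function $f$ is bounded below. The Hessian $G$ is continuous on $\mathcal L(x_0)$ and satisfies $\|G(x)\|\le\beta$ there, with $\beta>0$. For all $k$, $\|J_k\|,\|J_k^{-1}\|\le\sigma$.

Thus $f_k$ decreases to a finite limit $f_\infty$.

Since the level set need not be convex, we first check that short steps remain in it. This technical point disappears if the hypotheses on $G$ are made on all of $\mathbb R^n$.

**Lemma (4.2):** There is an $r>0$ such that, for every $k\ge1$, the closed ball of radius $r$ about $x_k$ lies in $\mathcal L(x_0)$.

**Proof:** Let $f(x)<f_0$ and $g=\nabla f(x)$. For $0\le\tau\le1/\beta$, Taylor's formula gives $f(x-\tau g)\le f(x)-\frac12\tau\|g\|^2$ as long as the segment from $x$ to $x-\tau g$ lies in $\mathcal L(x_0)$. So there is no first such $\tau$ at which $f$ reaches $f_0$, and we may take $\tau=1/\beta$. This yields
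$$\|g\|\le M:=\bigl(2\beta(f_0-\inf f)\bigr)^{1/2}.$$
Along any ray from $x_k$, $k\ge1$, the value $f_0$ therefore cannot be reached in a distance less than $r=(f_0-f_1)/M$. □

The next lemma is the heart of the proof. It uses only the rule for the radius. Put
$$C=\sigma(1+\gamma_2^{-1}+\gamma_2^{-2}+\cdots)=\frac{\sigma\gamma_2}{\gamma_2-1}.$$

**Lemma (4.3):** Fix $k$ and $\delta>0$, and let $\mathcal B$ be the closed ball of radius $C\delta$ about $x_k$. Suppose that, at every iterate in $\mathcal B$, every trial of radius at most $\delta$ is very successful. Then at some $x_m\in\mathcal B$ with $m\ge k$, the accepted trial has radius greater than $\gamma_1\delta$.

**Proof:** Let $m\le\infty$ be the first index $m\ge k$ with $\Delta_m>\delta$. Suppose that $k\le j<m$ and $x_k,\dots,x_j\in\mathcal B$. The first trial at each of these points is very successful, so $\Delta_{i+1}=\gamma_2\Delta_i$ for $k\le i\le j$, and
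$$\|x_{j+1}-x_k\|\le\sigma(\Delta_j+\Delta_{j-1}+\dots+\Delta_k)\le C\Delta_j\le C\delta .$$
By induction, the iterates stay in $\mathcal B$ and the radii grow by the factor $\gamma_2$ up to the index $m$. Hence $m$ is finite and $x_m\in\mathcal B$. At $x_m$ the first radius exceeds $\delta$, and only radii exceeding $\delta$ can be rejected. The accepted radius therefore exceeds $\gamma_1\delta$. □

One application of this lemma handles both the gradient and the curvature.

**Theorem (4.4):** Assume (4.1). Let $K$ be an infinite set of positive indices, and let $S$ be the union of the closed balls of radius $r$ about the $x_k$, $k\in K$. Let $p=1$, or let $p=2$ and suppose that $G$ is uniformly continuous on $S$. Then $\chi_p(x_k)\to0$ as $k\to\infty$ in $K$.

**Proof:** Put $\omega(t)=\sup\{\|G(y)-G(z)\|:y,z\in S,\ \|y-z\|\le t\}$. Then $\omega\le2\beta$, and if $p=2$ then also $\omega(t)\to0$ as $t\to0$. In both cases $\Delta^2\omega(\sigma\Delta)=o(\Delta^p)$. Within distance $t\le r$ of $x_k$, $k\in K$, the value of $\chi_1$ differs from $\chi_1(x_k)$ by at most $\beta t$, and the value of $\chi_2$ differs from $\chi_2(x_k)$ by at most $\omega(t)$.

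Given $\varepsilon>0$, we can therefore choose $\delta>0$, independent of $k$, with $\delta\le\varepsilon/\beta$ and $(C+\sigma)\delta\le r$, such that

(a) $|\chi_p(y)-\chi_p(x_k)|\le\varepsilon$ whenever $k\in K$ and $\|y-x_k\|\le C\delta$;

(b) $\sigma^2\Delta^2\omega(\sigma\Delta)<(1-\eta_2)\,\varepsilon(\Delta/\sigma)^p$ whenever $0<\Delta\le\delta$.

Suppose that $k\in K$ and $\chi_p(x_k)\ge2\varepsilon$. Consider a trial of radius $\Delta\le\delta$ at an iterate $x_j$ within $C\delta$ of $x_k$. Its segment lies in $S$, and $\chi_p(x_j)\ge\varepsilon$ by (a). From (2.3), (b), and Lemma (2.2)(i),
$$|\operatorname{ared}-\operatorname{pred}_j(\Delta)|\le\tfrac12\sigma^2\Delta^2\omega(\sigma\Delta)<(1-\eta_2)\operatorname{pred}_j(\Delta),$$
so the trial is very successful. With $m$ as in Lemma (4.3),
$$f_k-f_\infty\ge f_m-f_{m+1}\ge\eta_1\operatorname{pred}_m(\gamma_1\delta)\ge\tfrac12\eta_1\varepsilon(\gamma_1\delta/\sigma)^p .$$
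The left side tends to zero and the right side does not depend on $k$. Hence $\chi_p(x_k)\ge2\varepsilon$ for only finitely many $k\in K$. □

The global results are special cases. Part (i) below contains Theorems 4.1 and 4.5 of [10], and part (ii) contains its Theorem 4.11.

**Theorem (4.5):** Assume (4.1). Then

(i) $\nabla f(x_k)\to0$;

(ii) at every limit point $x^*$ of $\{x_k\}$, $\nabla f(x^*)=0$ and $G(x^*)$ is positive semidefinite;

(iii) if $G$ is uniformly continuous on $\mathcal L(x_{k_0})$ for some $k_0$, then $\liminf_k\lambda_{\min}(G_k)\ge0$.

**Proof:** For (i), apply Theorem (4.4) with $p=1$ and all positive indices. For (ii), take $p=2$ and let $K$ index a subsequence converging to $x^*$. The closure of $S$ is then a compact subset of $\mathcal L(x_0)$, so $G$ is uniformly continuous on $S$. The conclusion follows from Theorem (4.4), part (i), and continuity. For (iii), regard $x_{k_0}$ as the starting point and take $p=2$ with all later indices. □

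It remains to prove the local statements, Lemma 4.12 and Theorem 4.14 of [10].

**Theorem (4.6):** Assume (4.1), and let $x^*$ be a limit point of $\{x_k\}$ with $G(x^*)$ positive definite. Then $x_k\to x^*$, and $x_{k+1}=x_k-G_k^{-1}\nabla f(x_k)$ for all large $k$. If also $\|G(x)-G(x^*)\|\le L\|x-x^*\|$ near $x^*$, then $\|x_{k+1}-x^*\|=O(\|x_k-x^*\|^2)$.

**Proof:** Since $f(x^*)<f_0$, there is a closed ball $\mathcal N\subset\mathcal L(x_0)$, centered at $x^*$ and of positive radius, on which $\lambda_{\min}(G)\ge\mu>0$. Put $e_k=x_k-x^*$, and recall that $\nabla f(x^*)=0$. If $x_k\in\mathcal N$, then $\mu\|e_k\|^2\le\nabla f(x_k)^Te_k$. Together with Lemma (2.2)(ii), this gives
$$\|e_k\|\le\|\nabla f(x_k)\|/\mu,\qquad\|s\|\le\|\nabla f(x_k)\|/\mu\tag{4.7}$$
for every trial step $s$ at $x_k$. Thus $\|e_{k+1}\|\le2\|\nabla f(x_k)\|/\mu$. As $\nabla f(x_k)\to0$, a sufficiently late iterate in $\mathcal N$ has all its successors in $\mathcal N$. Then (4.7) shows that $x_k\to x^*$ and that the trial steps tend to zero.

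By (2.3) and Lemma (2.2)(ii), the trials at $x_k$ satisfy
$$\left|\frac{\operatorname{ared}}{\operatorname{pred}_k(\Delta)}-1\right|\le\frac1\mu\max_{0\le\theta\le1}\|G(x_k+\theta s)-G_k\|\to0 .$$
So eventually every first trial is very successful, and $\Delta_k\to\infty$. The Newton step is the unique unconstrained maximizer of $q$, and it tends to zero. It is therefore eventually feasible, and is the step taken. For such $k$,
$$e_{k+1}=G_k^{-1}\int_0^1\bigl(G_k-G(x^*+\theta e_k)\bigr)e_k\,d\theta .$$
Under the Lipschitz condition the integrand has norm at most $L(1+\theta)\|e_k\|^2$ for large $k$, whence $\|e_{k+1}\|\le\frac{3L}{2\mu}\|e_k\|^2$. □

This completes the proof. We have had no use for the auxiliary Lemma 4.10 of [10], but it can be recovered in a few lines. It says that, under the hypothesis of Theorem (4.5)(iii), the Lagrange multipliers $\lambda^{(k)}$ of the accepted steps cannot stay above a constant $\lambda>0$. Suppose they do for all large $k$. Let $t_k$ be the accepted radius, $s$ the accepted step, $w=J_k^{-1}s$, and $B=J_k^TG_kJ_k$. The multiplier conditions state that $B+\lambda^{(k)}I$ is positive semidefinite, $(B+\lambda^{(k)}I)w=-J_k^T\nabla f(x_k)$, and $\|w\|=t_k$. They give $\operatorname{pred}_k(t_k)\ge\frac12\lambda t_k^2$, so $t_k\to0$. A trial of radius $t_k/\gamma_1$ has at least this predicted reduction and, by (2.3), an error $o(t_k^2)$. For large $k$ it cannot have been rejected, so $t_k=\Delta_k$. Then $t_{k+1}=\Delta_{k+1}\ge t_k$ for large $k$, contradicting $t_k\to0$.

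## 5. Conclusions

Under hypotheses (4.1), the global theory of Algorithm (3.1) reduces to two test steps, Taylor's formula, and Lemma (4.3). The first and second order results differ only in the exponent $p$ and in the continuity asked of the Hessian. The argument needs no characterization of the solutions of the subproblem, no intermediate theorem on lower limits, and no interlaced subsequences.

The proof does rely on the inequality $\gamma_2>1$, which is part of the algorithm analyzed in [10]. For variants that need not enlarge the radius after a very successful trial, the classical arguments [1,9] remain the appropriate ones. As in [10], convergence of the whole sequence is asserted only when some limit point has a positive definite Hessian.
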